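\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Clustering in preferences or meetings?\\ Identification from two snapshots of one large dense network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Do friends of friends become friends because they value the connection, or because they meet more often? We study this question, and the corresponding one for homophily, in an iterative network formation game. A single dense, undirected network of $N$ agents is observed twice, an unknown number of rounds of order $N^2$ apart. Unobserved types enter both preferences and meetings smoothly. We require that distinct types behave differently and that the first network be within relative entropy $O(N)$ of independent links. We use no instrument and do not assume stationarity. If a pair's meeting rate is log-linear in common friends and does not depend on its own link, triangle counts identify in closed form the effect of common friends on meetings and, for pairs of the same type, their average effect on acceptance. In a logit model with finitely many types (at least two), where meetings may also depend on the pair's link, all parameters are globally identified at almost every parameter value. With finitely many types, our estimators run in polynomial time and converge at rate $\sqrt N$. Near a steady state, this rate is optimal for the common-friend coefficients.
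\end{abstract}

\section{Introduction}

Similar agents tend to be linked, and so do agents who have friends in common. Each of these regularities, homophily and clustering, has two explanations. Agents may value such links, or they may have more opportunities to form them. \citet{Currarini2009} develop this distinction for homophily, and meetings between friends of friends drive the models of \citet{JR2007} and \citet{Bramoulle2012}. The distinction matters because a school or a platform can redesign who meets whom far more easily than it can change what people like.

\citet{APP} separate preferences from meetings in the game of \citet{Mele2017}, in which pairs meet one at a time and revise their link \citep[see also][]{Christakis2020}. They observe many independent networks at two dates, assume that every configuration has positive probability at the first date, and impose exclusion restrictions. All relevant traits are observed. Much network data instead describe one large population, with traits that are partly unobserved and no credible instrument. In that setting, a stationary network does not reveal the meeting process, and its graph limit may not even reveal the externalities in preferences \citep{CD2013,Mele2017}.

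In this paper, we show that a second snapshot of the same network separates the two mechanisms. Both the unobserved types and the number of common friends may affect preferences as well as meetings. Externalities may be of any fixed strength, and the network may be far from a steady state. The main obstacle is that the network changes between the snapshots, so the environments in which pairs met and chose are unobserved.

The closest results for a single evolving network are those of \citet{DGS2026}, who use four dates, and \citet{GaoNiu2026}, who use at least three. They allow unrestricted pair effects, which is more general than our smooth heterogeneity. In their models every pair revises its link once per period, in response to an observed lagged network, so there is no meeting process to identify. The actor-oriented models of \citet{Snijders2001} do distinguish opportunities from choices and are routinely fitted to two waves, but we know of no large-network identification theorem for them.\footnote{Those models have multinomial choices and are not covered here. Generic identification of continuous-time models from discretely sampled data is studied by \citet{Blevins2017}, who starts from the transition law of the whole system. That law cannot be estimated from one transition.} \citet{BN2018} show that one stationary network can reveal a two-star externality of order $N^{-1/2}$, which is invisible in the graph limit. We use information of the same order.

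\paragraph{Overview of identification results} One common friend changes a pair's behavior by an amount of order $1/N$. Summed over $N^3$ triples, this gives a signal of order $N^2$ against noise of order $N^{3/2}$. Theorem~\ref{thm:moments} extracts this signal from triangle counts under three assumptions: the primitives are smooth in types, the first network is close in entropy to one with independent links, and distinct types behave differently.

The two mechanisms affect these counts differently. A taste for common friends raises the chance of a link whatever its initial status. Meeting through common friends makes a pair forget its initial status faster. Away from a steady state, faster meetings also shift link rates, by an amount that depends on the unobserved path of the network. We show that a further triangle count measures exactly this amount. Theorem~\ref{thm:closed} gives the resulting formulas. It assumes that meeting rates are log-linear in common friends and independent of the pair's own link, and it places no parametric form on preferences or taste shocks.

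Theorem~\ref{thm:generic} treats a logit model with finitely many types, in which meetings also depend on the pair's own link. All parameters, and the number of rounds per pair, are globally identified at almost every parameter value. The proof does not solve for the unobserved path. It shows that the tangent space of the model at the observed moments singles out the direction in which the network was moving at the second date, and that this direction reveals the parameters.

\paragraph{Overview of estimation results} Our estimators need neither the likelihood nor simulated networks. With finitely many types they converge at rate $\sqrt N$. Near a steady state, no estimator of the common-friend coefficients is uniformly faster, even if every meeting is observed.\footnote{Several tools are borrowed. Centered triangle counts appear in \citet{Bubeck2016}, matching on codegrees in \citet{Auerbach2022}, and spectral thresholding in \citet{Chatterjee2015}. Deterministic limits of dense network processes are studied by \citet{Garbe2024}. Our comparison with independent links follows the relative entropy method of \citet{Yau1991} and \citet{JabinWang2016}.}

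\paragraph{Structure of the paper} Section~\ref{sec:setup} describes the game. Section~\ref{sec:id} studies identification and Section~\ref{sec:est} estimation. Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Setup}
\label{sec:setup}

There are $N$ agents. Their unobserved types $\xi_i$ are independent draws from a law $\nu$ with support $\Xi\subseteq[0,1]^q$. A network is a symmetric binary matrix $g$ with zero diagonal. For a pair $\{i,j\}$, let
\[
S_{ij}(g)=\frac1N\sum_{k\ne i,j}g_{ik}g_{jk},\qquad
V_{ij}(g)=\frac1N\sum_{k\ne i,j}\big[\omega(\xi_i,\xi_k)g_{jk}+\omega(\xi_j,\xi_k)g_{ik}\big].
\]
The first statistic measures common friends. The second, in which $\omega$ is unknown, is the undirected version of the indirect-link and popularity terms of \citet{Mele2017} and \citet{APP}.

In each round one pair meets. A pair with $g_{ij}=z$ is selected with probability proportional to $m^z(\xi_i,\xi_j,S_{ij},V_{ij})$. It draws a new taste shock, and leaves the meeting linked if its joint surplus is positive. We write $p(\xi_i,\xi_j,S_{ij},V_{ij})$ for the probability of this event. Thus $m^0$ and $m^1$ describe meetings, and the \emph{acceptance probability} $p$ describes preferences. The researcher observes a baseline network $G^0$ and the network $G^1$ reached $\tau$ rounds later.

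\begin{assumption}[Primitives]
\label{ass:prim}
\leavevmode
\begin{enumerate}
\item[(a)] For some $c>0$, every ball of radius $u\le1$ centered in $\Xi$ has $\nu$-measure at least $cu^q$.
\item[(b)] The functions $m^0,m^1>0$ and $p\in(0,1)$ are defined on $[0,1]^{2q}\times\mathbb R^2$ and are symmetric in the two types. For some integer $\sigma>q/2$, they have continuous mixed derivatives of order up to $\sigma$ in the types and of every order in $(s,v)$. The function $\omega$ is $C^\sigma$.
\item[(c)] $\tau=\lfloor\bar\tau\binom N2\rfloor$ for an unknown constant $\bar\tau>0$.
\end{enumerate}
\end{assumption}

When $\Xi$ is finite, this assumption leaves the dependence on types unrestricted.

\begin{assumption}[Baseline]
\label{ass:base}
There is a symmetric $C^\sigma$ function $W_0:[0,1]^{2q}\to(0,1)$ such that $\E\mathcal D_0=O(N)$. Here $\mathcal D_0$ is the relative entropy of the law of $G^0$ given the types, with respect to independent links with probabilities $W_0(\xi_i,\xi_j)$.
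\end{assumption}

\begin{remark}
The function $W_0$ need not be related to preferences or meetings, and baseline links may be dependent. Assumption~\ref{ass:base} is preserved when any game satisfying Assumption~\ref{ass:prim} is run on Poisson clocks for a fixed time (Lemma~\ref{lem:entropy}). It also holds at the stationary distribution of the logit model \eqref{eq:logit} when $|\beta|<2$ (Appendix~\ref{app:stationary}).
\end{remark}

We next describe the path that a large network follows. Define the formation and dissolution hazards $\lambda^0=m^0p$ and $\lambda^1=m^1(1-p)$, and let
\[
\Gamma(x;a,b,s,v)=(1-x)\lambda^0(a,b,s,v)-x\lambda^1(a,b,s,v).
\]
For types $a,b$ and $z\in\{0,1\}$, let $x^z_t(a,b)$ solve
\begin{equation}
\label{eq:path}
\dot x^z_t=\Gamma(x^z_t;a,b,s_t,v_t),\qquad x^z_0=z,
\end{equation}
where $W_t=(1-W_0)x^0_t+W_0x^1_t$ and
\begin{align*}
s_t(a,b)&=\int W_t(a,c)W_t(b,c)\,\nu(dc),\\
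v_t(a,b)&=\int[\omega(a,c)W_t(b,c)+\omega(b,c)W_t(a,c)]\,\nu(dc).
\end{align*}
The system has a unique solution, which is bounded in $C^\sigma$ on bounded time intervals.\footnote{The right side is locally Lipschitz on $C^\sigma$, and $x^z_t$ stays in $[0,1]$. The derivatives of each order in $(a,b)$ satisfy a linear differential inequality once those of lower order are bounded, so Gr\"onwall's inequality rules out explosion.} The number $x^z_t$ is the limiting probability that a pair with baseline status $z$ is linked at time $t$. The pair's \emph{persistence} is
\[
r_t=x^1_t-x^0_t=\exp\Big(-\int_0^t(\lambda^0_u+\lambda^1_u)\,du\Big),
\]
where a time subscript on a primitive means evaluation along the path.

Multiplying $m^0$ and $m^1$ by a common constant leaves the game unchanged and rescales time. We choose the constant that puts the second snapshot at time one:
\begin{equation}
\label{eq:norm}
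\bar\tau=\int_0^1\bar m_t\,dt,\qquad \bar m_t=\iint\big[(1-W_t)m^0_t+W_tm^1_t\big]\,d\nu\,d\nu.
\end{equation}
Finally, put $\pi^1=W_0$ and $\pi^0=1-W_0$. The limiting law of a pair's status at the two dates is the vector $h(a,b)$ with entries $h^{z1}=\pi^zx^z_1$ and $h^{z0}=\pi^z(1-x^z_1)$.

\begin{assumption}[Distinct types behave differently]
\label{ass:types}
If $a\ne a'$ belong to $\Xi$, then $h(a,c)\ne h(a',c)$ for some $c\in\Xi$.
\end{assumption}

Since $h$ involves both dates, this assumption allows traits that affect meetings alone.

\section{Identification}
\label{sec:id}

\subsection{Statement of the identification problem}

We hold the primitives fixed and let $N\to\infty$. Types are unobserved, so functions of types can be learned only up to a relabeling. We say that such a function is \emph{identified} if its value at the types of randomly drawn agents can be estimated from $(G^0,G^1)$ with arbitrary accuracy and confidence as $N$ grows. Features determined by identified functions, and by their averages over types, are also called identified.

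\subsection{Identification of triangle responses}

Let $\kappa^z_t=\partial_s\Gamma(x^z_t;a,b,s_t,v_t)$ be the response of a pair to common friends, and let $y^z_t=x^z_t(1-x^z_t)$. Define the \emph{triangle responses}
\begin{align}
\theta^z(a,b,c)&=\int_0^1\frac{\kappa^z_t(a,b)}{r_t(a,b)}\,r_t(b,c)\,r_t(c,a)\,dt,\label{eq:theta1}\\
\theta^{zz'}(a,b,c)&=\int_0^1\frac{\kappa^z_t(a,b)\,y^{z'}_t(b,c)+y^z_t(a,b)\,\kappa^{z'}_t(b,c)}{r_t(a,b)\,r_t(b,c)}\,r_t(c,a)\,dt.\label{eq:theta2}
\end{align}
Up to normalization, the first measures how a pair's final status responds to a common friend at the baseline. The second measures how the covariance between two adjacent pairs responds to the baseline link that closes their triangle.

\begin{theorem}
\label{thm:moments}
Suppose that Assumptions~\ref{ass:prim}--\ref{ass:types} hold. Let $i_1,i_2,i_3$ be agents, not necessarily distinct, each drawn uniformly and independently of the data. Let $\psi$ list the values of $h$, $\theta^z$ and $\theta^{zz'}$ at their types. Let $\hat\psi$ be the estimator of Section~\ref{sec:alg}, with tuning constants $\epsilon$ and $\varrho$.
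\begin{enumerate}
\item[(a)] For every $u>0$,
\[
\lim_{\varrho\downarrow0}\ \limsup_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P(|\hat\psi-\psi|>u)=0 .
\]
Hence $h$, $\theta^z$ and $\theta^{zz'}$ are identified.
\item[(b)] If $\Xi$ is finite, $\varrho$ is a sufficiently small constant and $\epsilon\le\varrho/2$ is fixed, then $\hat\psi-\psi=O_p(N^{-1/2})$. The number of types can be estimated consistently, and their shares with error $O_p(N^{-1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

The proof compares the game with a process in which pairs evolve independently. Their relative entropy is $O(N)$. This bound alone leaves a triangle count undetermined at order $N^2$, which is the size of the signal. It does determine the \emph{drift} of the count up to $O_p(N^{3/2})$, and we recover the count by integrating its drift.

\subsection{Identification of preferences and meeting rates}

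Suppose first that a pair's meeting rate does not depend on its own link, so that $m^0=m^1=m$. Along the limiting path, a pair meets $\int_0^1m_t\,dt$ times on average. Given that it meets, the date of its first meeting has density $m_tr_t/(1-r_1)$, and the date of its last meeting has density $m_tr_1/[r_t(1-r_1)]$. Define
\[
\bar p=\int_0^1p_t\,\frac{m_tr_1}{r_t(1-r_1)}\,dt,\qquad
\mathrm{AME}=\int_0^1(\partial_sp)_t\,\frac{m_tr_t}{1-r_1}\,dt .
\]
These are the average acceptance probability at the last meeting and the average marginal effect of common friends on acceptance at the first meeting.

\begin{theorem}
\label{thm:closed}
Suppose that Assumptions~\ref{ass:prim}--\ref{ass:types} hold, that $m^0=m^1=m$, and that $\partial_s\log m$ equals a constant $\gamma$. Then the following quantities are identified.
\begin{enumerate}
\item[(a)] For every pair of types, $\int_0^1m_t\,dt=-\log r_1$ and $\bar p=x^0_1/(1-r_1)$. Moreover, $\bar\tau=-\iint\log r_1\,d\nu\,d\nu$.
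\item[(b)] Fix any type $a$ and evaluate all functions at $(a,a)$ or $(a,a,a)$. With $\theta^*=\theta^{00}-\theta^{01}-\theta^{10}+\theta^{11}$,
\begin{align}
\gamma&=\frac{2(\theta^0-\theta^1)}{1-r_1^2},\label{eq:gamma}\\
\mathrm{AME}&=\frac{\theta^0-\frac14\theta^*-\gamma\big[r_1x^0_1+\frac14(1-r_1)^2\big]}{1-r_1}.\label{eq:ame}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

Part (a) tells us whether similar agents meet more often or accept each other more often. Part (b) answers the same question for agents with common friends. Neither formula involves the unobserved path, and both allow $V_{ij}$ to affect preferences and meetings in an unknown way. For example, let $p=F(u(a,b,v)+\beta s)$, with $u$ and $F$ unknown and $F'>0$. Then \eqref{eq:ame} identifies the sign of $\beta$, including whether it is zero.

\subsection{Parametric forms and global identification}

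The quantities in part (a) combine the direct effect of types with their effect through common friends. Counterfactuals require us to separate the two. With $F$ the logistic distribution function, consider
\begin{equation}
\label{eq:logit}
p=F\big(\alpha(a,b)+\beta s\big),\qquad m^z=\exp\big(\mu(a,b)+\gamma s+\delta z\big).
\end{equation}
The functions $\alpha$ and $\mu$ describe homophily in preferences and in meetings. The coefficients $\beta$ and $\gamma$ do the same for clustering. As in \citet{APP}, the coefficient $\delta$ lets linked pairs meet at a different rate. Every variable that enters preferences also enters meetings, and there is no instrument.

Suppose that there are $K$ types, and let $\vartheta=(\alpha,\beta,\mu,\gamma,\delta,W_0)$. The parameter space $\Theta$ places no restriction on the scalars $\beta,\gamma,\delta$ or on the symmetric matrices $\alpha,\mu$, and the symmetric matrix $W_0$ has entries in $(0,1)$. By \eqref{eq:norm}, $\vartheta$ determines $\bar\tau$. Let $\Psi(\vartheta)$ list all values of $W_0$, $x^z_1$, $\theta^z$ and $\theta^{zz'}$.

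\begin{theorem}
\label{thm:generic}
Consider model \eqref{eq:logit} with $2\le K<\infty$ types and any positive type shares. For Lebesgue-almost every $\vartheta\in\Theta$, the derivative of $\Psi$ at $\vartheta$ is injective, and
\[
\Psi(\vartheta')\ne\Psi(\vartheta)\quad\text{for every }\vartheta'\in\Theta\setminus\{\vartheta\}.
\]
Under Assumptions~\ref{ass:prim}--\ref{ass:types}, such a $\vartheta$ and the corresponding $\bar\tau$ are therefore identified, up to a relabeling of types. The same holds within each submodel that imposes $\gamma=0$, $\delta=0$, or both.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

The theorem places no bound on the externalities, on the number of rounds per pair, or on the distance from a steady state. Assumption~\ref{ass:types} also holds for almost every $\vartheta$, since it is implied by $W_0$ having distinct rows.

To see the idea, imagine delaying the second snapshot slightly. The integrands in \eqref{eq:theta1} and \eqref{eq:theta2} involve the same responses $\kappa^z_t$. The resulting changes in the moments therefore satisfy linear relations whose coefficients are observed. We show that, generically, no other direction tangent to the model satisfies these relations. This gives the hazards and their slopes at the second date, when the network is observed.

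Steady states form a null set in $\Theta$, so we treat them separately. Here the type space may be infinite.

\begin{proposition}
\label{prop:steady}
Consider model \eqref{eq:logit} under Assumptions~\ref{ass:prim}--\ref{ass:types}, and suppose that the identified functions $W_0$ and $W_1$ agree on $\Xi^2$. Then all parameters are identified in each of the following cases:
\begin{enumerate}
\item[(i)] $\delta=0$ is imposed;
\item[(ii)] $\gamma=0$ is imposed and $\beta\ne0$;
\item[(iii)] $\beta\ne0$ and $W_0$ takes at least three values on $\Xi^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:steady}.
\end{proof}

\begin{remark}[On the need for two snapshots]
\label{rmk:one}
In model \eqref{eq:logit}, two parameter values with the same $\alpha-\delta$ and $\beta$ have stationary distributions whose likelihood ratio is bounded uniformly in $N$ (Appendix~\ref{app:stationary}). One stationary network therefore gives no consistent estimator of $\mu$, $\gamma$ or $\delta$. This is the large-network counterpart of a non-identification result of \citet{APP}.
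\end{remark}

\section{Estimation}
\label{sec:est}

\subsection{Estimating the triangle responses}
\label{sec:alg}

Fix constants $\epsilon,\varrho\in(0,1)$ and reference agents $i_1,i_2,i_3$. Ratios with a zero denominator are set to zero. The estimator has four steps.

\begin{enumerate}
\item \emph{Group similar agents.} Let $H^{zz'}_{ij}=\one\{G^0_{ij}=z,\,G^1_{ij}=z'\}$ for $i\ne j$, with zero diagonal. Put
\[
M=\frac1N\sum_{z,z'}(H^{zz'})^2,\qquad \hat d(i,j)=N^{-1/2}|M_{i\cdot}-M_{j\cdot}|.
\]
Greedily select a maximal set of \emph{anchors} whose mutual distances exceed $\epsilon$. Let $i^*$ be an anchor nearest to $i$, and let $\mathcal N_i=\{j:\hat d(j,i^*)\le2\epsilon\}$.

\item \emph{Compute frequencies.} Let $\hat h^{zz'}_{ij}$ be the mean of $H^{zz'}$ over $\mathcal N_i\times\mathcal N_j$. Put $\hat\pi^z=\hat h^{z0}+\hat h^{z1}$, $\hat x^z=\hat h^{z1}/\hat\pi^z$ and $\hat r=\hat x^1-\hat x^0$.

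\item \emph{Form residuals.} For $i\ne j$, let
\[
\hat U_{ij}=G^0_{ij}-\hat\pi^1_{ij},\qquad \hat R^z_{ij}=\one\{G^0_{ij}=z\}(G^1_{ij}-\hat x^z_{ij}),
\]
with zero diagonals. For a symmetric matrix $A$, let $[A]$ be the result of truncating its eigenvalues to $[-\ell,\ell]$, where $\ell=\sqrt N\log N$.

\item \emph{Count triangles.} Let $\varphi(u)=\min\{1,(2-u)_+\}$. For $n=1,2,3$, let $\hat w_n$ be the diagonal matrix with entries $\varphi(\hat d(i^*,i_n)/\varrho)$. Set
\[
\hat\theta^z=\frac{N\tr(\hat w_1[\hat R^z]\hat w_2[\hat U]\hat w_3[\hat U])}{\hat\chi^z\prod_n\tr\hat w_n},\qquad
\hat\theta^{zz'}=\frac{N\tr(\hat w_1[\hat R^z]\hat w_2[\hat R^{z'}]\hat w_3[\hat U])}{\hat\chi^{zz'}\prod_n\tr\hat w_n}.
\]
Here $\hat\chi^z$ and $\hat\chi^{zz'}$ are the plug-in estimates, at the reference agents, of
\begin{align*}
\chi^z&=(\pi^zr_1)(a,b)\cdot(\pi^0\pi^1)(b,c)\cdot(\pi^0\pi^1)(c,a),\\
\chi^{zz'}&=(\pi^zr_1)(a,b)\cdot(\pi^{z'}r_1)(b,c)\cdot(\pi^0\pi^1)(c,a).
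\end{align*}
\end{enumerate}

The main cost is a fixed number of matrix products and eigendecompositions. The truncation in Step 3 removes the effect of the heterogeneity that remains within groups.

\subsection{Estimation of preference and meeting parameters}

The formulas of Theorem~\ref{thm:closed} give plug-in estimators. In model \eqref{eq:logit} with finitely many types, we minimize $|\hat\Psi-\Psi(\vartheta)|$, computing $\Psi$ at the estimated type shares. The minimum is taken over a grid of mesh $N^{-1/2}$ in a known compact box in $\Theta$ that contains the true parameter under every labeling. Evaluating $\Psi$ requires solving a differential equation whose dimension does not depend on $N$. For fixed $K$, the running time is polynomial in $N$.

\begin{proposition}
\label{prop:rates}
Suppose that Assumptions~\ref{ass:prim}--\ref{ass:types} hold.
\begin{enumerate}
\item[(a)] Let $\Xi$ be finite, with tuning constants as in Theorem~\ref{thm:moments}(b). Under the conditions of Theorem~\ref{thm:closed}, the plug-in estimators have error $O_p(N^{-1/2})$. So does the minimum-distance estimator at every $\vartheta$ for which the conclusion of Theorem~\ref{thm:generic} holds.
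\item[(b)] In model \eqref{eq:logit}, suppose that $W_t=W_0$ on $\Xi^2$ for all $t$. For $u\in[-1,1]^2$, replace $(\alpha,\beta,\mu,\gamma)$ by
\[
(\alpha-u_1s_0,\ \beta+u_1,\ \mu-u_2s_0,\ \gamma+u_2),
\]
keeping $\delta$, $\tau$ and the law of the types and baseline fixed. The relative entropy of the original law with respect to the new one is at most $CN|u|^2$, even if types, meetings and choices are all observed. Hence no estimator of $\beta$ or of $\gamma$ has error $o_p(N^{-1/2})$ uniformly near the original parameter.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rates}.
\end{proof}

\begin{remark}[On counterfactuals]
Under any other meeting technology satisfying Assumption~\ref{ass:prim}, link densities between finitely many types follow \eqref{eq:path} up to $O_p(N^{-1/2})$, by Lemmas~\ref{lem:entropy} and~\ref{lem:clock}. The path is locally Lipschitz in the parameters. Part (a) therefore gives $\sqrt N$-consistent predictions of the effect of a meeting policy on these densities, at any fixed number of rounds per pair.
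\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Two snapshots of one large dense network can separate preferences from meetings, both for homophily and for clustering. The identifying variation lies in the common friends of pairs with the same types. It is available when types are unobserved, the number of rounds is unknown, and the network is in transition.

The analysis has limits. It does not cover sparse or directed networks, or small groups such as classrooms. Away from a steady state, we identify the full structure only with finitely many types and outside a null set, which we do not characterize. We also obtain rates of convergence but no limiting distribution.

\begin{thebibliography}{}

\bibitem[Alvarez et~al.(2022)]{APP}
Alvarez, L.~A.~F., C.~C.~X. Pinto, and V.~P. Ponczek (2022). Homophily in preferences or meetings? Identifying and estimating an iterative network formation model. arXiv:2201.06694.

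\bibitem[Auerbach(2022)]{Auerbach2022}
Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. \emph{Econometrica} 90(1), 347--365.

\bibitem[Blevins(2017)]{Blevins2017}
Blevins, J.~R. (2017). Identifying restrictions for finite parameter continuous time models with discrete time data. \emph{Econometric Theory} 33(3), 739--754.

\bibitem[Boucheron et~al.(2005)]{BBLM}
Boucheron, S., O.~Bousquet, G.~Lugosi, and P.~Massart (2005). Moment inequalities for functions of independent random variables. \emph{Annals of Probability} 33(2), 514--560.

\bibitem[Bramoull\'e et~al.(2012)]{Bramoulle2012}
Bramoull\'e, Y., S.~Currarini, M.~O. Jackson, P.~Pin, and B.~W. Rogers (2012). Homophily and long-run integration in social networks. \emph{Journal of Economic Theory} 147(5), 1754--1786.

\bibitem[Bresler and Nagaraj(2018)]{BN2018}
Bresler, G. and D.~Nagaraj (2018). Optimal single sample tests for structured versus unstructured network data. arXiv:1802.06186.

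\bibitem[Bubeck et~al.(2016)]{Bubeck2016}
Bubeck, S., J.~Ding, R.~Eldan, and M.~Z. R\'acz (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures \& Algorithms} 49(3), 503--532.

\bibitem[Chatterjee(2015)]{Chatterjee2015}
Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Annals of Statistics} 43(1), 177--214.

\bibitem[Chatterjee and Diaconis(2013)]{CD2013}
Chatterjee, S. and P.~Diaconis (2013). Estimating and understanding exponential random graph models. \emph{Annals of Statistics} 41(5), 2428--2461.

\bibitem[Christakis et~al.(2020)]{Christakis2020}
Christakis, N., J.~Fowler, G.~W. Imbens, and K.~Kalyanaraman (2020). An empirical model for strategic network formation. In \emph{The Econometric Analysis of Network Data}, 123--148. Academic Press.

\bibitem[Currarini et~al.(2009)]{Currarini2009}
Currarini, S., M.~O. Jackson, and P.~Pin (2009). An economic model of friendship: Homophily, minorities, and segregation. \emph{Econometrica} 77(4), 1003--1045.

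\bibitem[Dano et~al.(2026)]{DGS2026}
Dano, K., B.~S. Graham, and Y.~Sbai Sassi (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.

\bibitem[Gao and Niu(2026)]{GaoNiu2026}
Gao, W.~Y. and Y.~Niu (2026). Identification in dynamic dyadic network formation models with fixed effects. arXiv:2604.07488.

\bibitem[Garbe et~al.(2024)]{Garbe2024}
Garbe, F., J.~Hladk\'y, M.~\v{S}ileikis, and F.~Skerman (2024). From flip processes to dynamical systems on graphons. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 60(4).

\bibitem[Jabin and Wang(2016)]{JabinWang2016}
Jabin, P.-E. and Z.~Wang (2016). Mean field limit and propagation of chaos for Vlasov systems with bounded forces. \emph{Journal of Functional Analysis} 271(12), 3588--3627.

\bibitem[Jackson and Rogers(2007)]{JR2007}
Jackson, M.~O. and B.~W. Rogers (2007). Meeting strangers and friends of friends: How random are social networks? \emph{American Economic Review} 97(3), 890--915.

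\bibitem[Mele(2017)]{Mele2017}
Mele, A. (2017). A structural model of dense network formation. \emph{Econometrica} 85(3), 825--850.

\bibitem[Snijders(2001)]{Snijders2001}
Snijders, T.~A.~B. (2001). The statistical evaluation of social network dynamics. \emph{Sociological Methodology} 31, 361--395.

\bibitem[Yau(1991)]{Yau1991}
Yau, H.-T. (1991). Relative entropy and hydrodynamics of Ginzburg--Landau models. \emph{Letters in Mathematical Physics} 22, 63--80.

\end{thebibliography}

\appendix
\section{Proofs of the main results}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|A|_4=(\sum_{i\ne j}A_{ij}^4)^{1/4}$. The entrywise product is $\circ$. The constants $c,C>0$ do not depend on $N$ and may change from line to line. The \emph{kernel matrix} of a function $f$ has entries $f(\xi_i,\xi_j)$, including on the diagonal.

\subsection{Comparison with independent links}

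Since $\sigma>q/2$, the Sobolev space $H^\sigma((0,1)^q)$ contains elements $\mathsf k_a$ of uniformly bounded norm such that $f(a)=\langle f,\mathsf k_a\rangle$. Let
\[
\zeta=\sqrt N\,\Big\|\frac1N\sum_i\mathsf k_{\xi_i}-\int\mathsf k_a\,\nu(da)\Big\|.
\]
Then $\E\zeta^2\le C$. Sample averages of functions bounded in $C^\sigma$ differ from their integrals by at most $C\zeta/\sqrt N$. Also, the factorization $f(\xi_i,\xi_j)=\langle f(\xi_i,\cdot),\mathsf k_{\xi_j}\rangle$ shows that their kernel matrices have nuclear norm at most $CN$.

We condition on the types. In proving statements in probability we may, and do, assume that
\begin{equation}
\label{eq:typical}
\zeta+\mathcal D_0/N\le C,
\end{equation}
since a large $C$ makes this event arbitrarily likely.

Let each pair meet in continuous time at rate $m^{g_{ij}}$, and call the resulting network $g_t$. The networks after successive meetings have the law of the game. Thus $G^1=g_T$, where $T$ is the time of meeting number $\tau$. Let $P$ be the law of $(g_t)_{t\le2}$.

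Under a second law $Q$, pairs are independent. Each starts linked with probability $W_0$ and switches at the deterministic rates $\lambda^z_t$. We write $\|X\|_n$ for the norm in $L^n(Q)$, and $\eta_t=g_t-\E_Qg_t$.

Let $\Delta^S_t$ and $\Delta^V_t$ have off-diagonal entries $S_{ij}(g_t)-s_t(\xi_i,\xi_j)$ and $V_{ij}(g_t)-v_t(\xi_i,\xi_j)$, and zero diagonals. Off the diagonal, either matrix can be written as
\begin{equation}
\label{eq:delta}
\Delta=\frac1N(\Omega\eta+\eta\Omega'+\iota\eta^2)+E,\qquad \max_{ij}|E_{ij}|\le\frac{C(1+\zeta)}{\sqrt N}.
\end{equation}
For $\Delta^S$, $\Omega$ is the kernel matrix of $W_t$ and $\iota=1$. For $\Delta^V$, $\Omega$ is the kernel matrix of $\omega$ and $\iota=0$. It follows that
\begin{equation}
\label{eq:deltaF}
\|\Delta_t\|_F\le C\|\eta_t\|+C(1+\zeta)\sqrt N .
\end{equation}

An \emph{array} is a matrix, not necessarily symmetric, with zero diagonal and bounded entries, whose $(i,j)$ entry depends only on the path of the pair $\{i,j\}$. It is \emph{centered} if its mean under $Q$ is zero. Bounded deterministic weights can be absorbed into an array.

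We use the following inequality \citep[Theorem 2]{BBLM}. Let $Z$ be a function of independent variables, and let $Z^{(e)}$ be its value after variable $e$ is resampled. Let $V^+$ be the conditional expectation of $\sum_e(Z-Z^{(e)})_+^2$ given the original variables. Then, with an absolute constant $C$,
\begin{equation}
\label{eq:bblm}
\|(Z-\E Z)_+\|_n\le C\sqrt n\,\big\|\sqrt{V^+}\big\|_n\qquad(n\ge2).
\end{equation}

\begin{lemma}
\label{lem:arrays}
Let $A_1,A_2,A_3$ be arrays with entries in $[-1,1]$, with $A_2$ and $A_3$ centered. Then $\E_Q\exp(c\|A_2\|^2)\le e^{CN}$ and, for $n\ge N$,
\[
\big\|\,\|A_2\|\,\big\|_n\le C\sqrt n,\qquad
\big\|\,|A_2A_3|_4\big\|_n\le Cn,\qquad
\big\|\,|\diag(A_1A_2A_3)|\,\big\|_n\le Cn\sqrt N .
\]
\end{lemma}
\begin{proof}
Hoeffding's inequality and a $1/4$-net of the unit sphere give $Q(\|A_2\|>x)\le2\cdot81^Ne^{-cx^2}$. This proves both claims about $\|A_2\|$.

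Each remaining quantity is a maximum of forms whose terms involve distinct pairs. When one pair is resampled, the maximum falls by at most the change in the maximizing form, which is affine in that pair's entries.

First, $|A_2A_3|_4$ is the maximum of $\sum_{i\ne j}u_{ij}(A_2A_3)_{ij}$ over the unit ball of $\ell^{4/3}$. On this ball $\|u\|_F\le1$. The gradients with respect to the two arrays are $uA_3'$ and $A_2'u$, so $V^+\le C(\|A_2\|^2+\|A_3\|^2)$. Each off-diagonal entry of $A_2A_3$ is a sum of independent, centered, bounded terms and has fourth moment at most $CN^2$. Hence $\E_Q|A_2A_3|_4\le CN$.

Second, $|\diag(A_1A_2A_3)|$ is the maximum of $\tr(uA_1A_2A_3)$ over diagonal matrices with $\|u\|_F\le1$. The transposed gradients are $A_2A_3u$, $A_3uA_1$ and $uA_1A_2$. Since $\|A_3u\|_F$ and $\|uA_1\|_F$ are at most $\sqrt N$, we get $V^+\le CN(\|A_2\|^2+\|A_3\|^2)$. Given the pairs containing $i$, the $i$th diagonal entry is a sum of at most $N^2$ independent, centered, bounded terms. The mean of the norm is therefore at most $CN^{3/2}$.

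In both cases \eqref{eq:bblm} gives the result.
\end{proof}

\begin{lemma}
\label{lem:entropy}
The relative entropy of $P$ with respect to $Q$, and $\sup_{t\le2}\E_P\|\eta_t\|^2$, are at most $C(\mathcal D_0+N+N\zeta^2)$. The same holds with any fixed horizon in place of $2$. Under \eqref{eq:typical}:
\begin{enumerate}
\item[(a)] Every centered array $A$ satisfies $\E_P\|A\|^2\le CN$.
\item[(b)] Let $L\ge1$, and let $X_j$ be at most $e^{NL}$ functions of the path with $\|X_j\|_{NL}\le x_j$. For $u\ge e^2$,
\[
P(|X_j|>ux_j\text{ for some }j)\le C/\log u,
\]
where $C$ does not depend on $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal D_t$ be the relative entropy up to time $t$. The inequality $\E_PX\le\mathcal D_t+\log\E_Qe^X$ and Lemma~\ref{lem:arrays} give $\E_P\|\eta_t\|^2\le C(\mathcal D_t+N)$.

A pair that switches at rate $\lambda$ under $P$ and $\lambda'$ under $Q$ contributes to the entropy at rate
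\[
\lambda\log(\lambda/\lambda')-\lambda+\lambda'\le(\lambda-\lambda')^2/\lambda'.
\]
On the relevant compact set the hazards are Lipschitz and bounded away from zero. By \eqref{eq:deltaF},
\[
\mathcal D_t\le\mathcal D_0+C\int_0^t\E_P\big(\|\Delta^S_u\|_F^2+\|\Delta^V_u\|_F^2\big)du\le\mathcal D_0+C\int_0^t(\mathcal D_u+N+N\zeta^2)\,du .
\]
Gr\"onwall's inequality proves the first claim. Part (a) follows as for $\eta_t$. The event $B$ in (b) has $Q(B)\le(e/u)^{NL}$ by Markov's inequality, and $P(B)\log(1/Q(B))\le\mathcal D_2+\log2$.
\end{proof}

\begin{lemma}
\label{lem:clock}
$T=1+O_p(N^{-1/2})$.
\end{lemma}
\begin{proof}
Consider the total meeting rate at time $t$. Replacing $(S_{ij},V_{ij})$ by $(s_t,v_t)$ changes it by at most $CN(\|\Delta^S_t\|_F+\|\Delta^V_t\|_F)$. Next, replacing $g_t$ by $\E_Qg_t$ changes it by at most $CN\|\eta_t\|$, by the nuclear norm bound for $m^1_t-m^0_t$. The result is $\binom N2\bar m_t+O(N^{3/2})$.

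The number of meetings minus its compensator is a martingale with variance $O(N^2)$. By Lemma~\ref{lem:entropy} and Doob's inequality, the number of meetings by time $t$ is $\binom N2\int_0^t\bar m_u\,du+O_p(N^{3/2})$, uniformly over $t\le2$. The claim follows from \eqref{eq:norm} and $\bar m_t\ge c$.
\end{proof}

With probability tending to one, no meeting occurs in $(T,T+N^{-3}]$. We therefore round $T$ up, and treat it from now on as a multiple of $N^{-3}$ in $[0,2]$ with $G^1=g_T$.

\subsection{An expansion for triangle counts}

Define, entry by entry, the symmetric centered arrays
\[
U=G^0-\E_QG^0,\qquad R^z_t=\one\{G^0=z\}\,\frac{r_1}{r_t}\,(g_t-x^z_t).
\]

\begin{lemma}
\label{lem:triangle}
Let $w_1,w_2,w_3$ be deterministic diagonal matrices with entries in $[0,1]$. Under $P$,
\[
\tr(w_1R^z_Tw_2Uw_3U)=\frac1N\sum_{i,j,k}w_{1i}w_{2j}w_{3k}\,(\chi^z\theta^z)(\xi_i,\xi_j,\xi_k)+O_p(N^{3/2}).
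\]
The same holds for $\tr(w_1R^z_Tw_2R^{z'}_Tw_3U)$, with $\chi^{zz'}\theta^{zz'}$ in place of $\chi^z\theta^z$.
\end{lemma}
\begin{proof}
Write either statistic at time $t$ as $\mathcal T_t=\tr(w_1A_1w_2A_2w_3A_3)$, so that $\mathcal T_0=0$. Write $X\preceq x$ if $\|X\|_{kN}\le C_kx$ for each fixed $k\ge1$, uniformly over $t\le2$. By H\"older's inequality, such bounds can be multiplied.

\smallskip
\noindent\emph{Step 1: drift and martingale.} Since $\Gamma$ is affine in $x$ with slope $\dot r_t/r_t$ along the path, the drift of $(R^z_t)_{ij}$ under $P$ is
\[
\one\{G^0_{ij}=z\}\,\frac{r_1}{r_t}\,\big[\Gamma(g_{ij};S_{ij},V_{ij})-\Gamma(g_{ij};s_t,v_t)\big],
\]
where we omit the types. Each term of $\mathcal T_t$ involves three distinct pairs, and no two pairs switch together. The drift of $\mathcal T_t$ is thus a sum of one contribution for each factor $R$. By cyclic symmetry it suffices to treat the factor $A_1=R^z_t$.

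Let $\Pi$ be the off-diagonal part of $A_3w_3A_2$. A switch of the pair $\{i,j\}$ in $A_1$ moves $\mathcal T_t$ by at most $C(|\Pi_{ij}|+|\Pi_{ji}|)$. Also $\|\Pi\|_F\le CN\|A_2\|$. By Lemma~\ref{lem:entropy}(a), the martingale part of $\mathcal T_t$ has variance $O(N^3)$. By Doob's inequality it is $O_p(N^{3/2})$, uniformly over $t\le2$.

By Taylor's theorem, the contribution of $A_1$ to the drift is a sum, over $\Delta\in\{\Delta^S,\Delta^V\}$, of terms
\begin{equation}
\label{eq:X}
X+O\big(\|\Delta\|_F\|\Delta\circ\Pi\|_F\big),\qquad X=\sum_{i\ne j}(A_0)_{ij}\Delta_{ij}\Pi_{ij}.
\end{equation}
For $\Delta^S$, the array $A_0$ has entries $w_{1i}w_{2j}\one\{G^0_{ij}=z\}(r_1/r_t)\,\partial_s\Gamma(g_{ij};s_t,v_t)$. For $\Delta^V$, the derivative is $\partial_v$.

\smallskip
\noindent\emph{Step 2: the remainder.} Let $n_j=\|N^{-1}\sum_k\eta_{kj}\mathsf k_{\xi_k}\|$. Then $|(\Omega\eta)_{ij}|/N\le Cn_j$ for all $i$, and $\sum_jn_j^2\le C\|\eta\|^2/N$. Every row and column of $\Pi$ has Euclidean norm at most $\|A_2\|\|A_3\|$. Hence \eqref{eq:delta} and Lemma~\ref{lem:arrays} give
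\[
\|\Delta\circ\Pi\|_F\le C\Big(\frac{\|\eta\|\|A_2\|\|A_3\|}{\sqrt N}+\frac{|\eta^2|_4|\Pi|_4}{N}+\frac{\|\Pi\|_F}{\sqrt N}\Big)\preceq N .
\]
Since $\|\Delta\|_F\preceq\sqrt N$ by \eqref{eq:deltaF}, the remainder in \eqref{eq:X} is $\preceq N^{3/2}$.

\smallskip
\noindent\emph{Step 3: concentration of $X$.} Resample the pair $\{k,l\}$ under $Q$. This changes $A_0$ only at that pair. It changes $\Delta_{ij}$ and $\Pi_{ij}$ only if $\{i,j\}$ shares exactly one agent with $\{k,l\}$, and then by $O(1/N)$ and $O(1)$, respectively. The products of these two changes sum to $O(1)$.

The change in $X$ is therefore at most $C$, plus $C$ times the sum of the absolute $(k,l)$ and $(l,k)$ entries of the five matrices
\begin{gather*}
\Delta\circ\Pi,\qquad (A_0\circ\Delta)A_2,\qquad (A_0\circ\Delta)'A_3,\\
N^{-1}(A_0\circ\Pi)(\Omega+\iota\eta),\qquad N^{-1}(A_0\circ\Pi)'(\Omega+\iota\eta).
\end{gather*}
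Each has Frobenius norm $\preceq N$. For the first, this is Step 2. The next two are bounded by $C\|\Delta\|_F(\|A_2\|+\|A_3\|)$. In the last two, the part involving $\eta$ is bounded by $C\|\Pi\|_F\|\eta\|/N$. For the part involving $\Omega$, let $D_l$ be the diagonal matrix formed from column $l$ of $\Omega$. Column $l$ of $(A_0\circ\Pi)\Omega$ is then $\diag(A_0D_lA_2w_3A_3)$, whose norm is $\preceq N^{3/2}$ by Lemma~\ref{lem:arrays}. Minkowski's inequality gives $\|(A_0\circ\Pi)\Omega\|_F\preceq N^2$, and the transposed case is the same.

Applying \eqref{eq:bblm} to $X$ and $-X$ yields $X-\E_QX\preceq N^{3/2}$.

\smallskip
\noindent\emph{Step 4: the mean of $X$.} Under $Q$, $(A_0)_{ij}$ is independent of $\Delta_{ij}\Pi_{ij}$. The product $(A_2)_{jk}(A_3)_{ki}$ is uncorrelated with every term of $\Delta_{ij}$ that does not involve both $\{j,k\}$ and $\{k,i\}$. Thus $\E_QX=0$ for $\Delta^V$, while for $\Delta^S$,
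\[
\E_QX=\frac1N\sum_{i,j,k}\E_Q(A_0)_{ij}\;w_{3k}\;\E_Q[g_{jk}(A_2)_{jk}]\;\E_Q[g_{ki}(A_3)_{ki}].
\]
Off the diagonal, the expectations are
\[
\E_Q(A_0)_{ij}=w_{1i}w_{2j}\,\pi^zr_1\frac{\kappa^z_t}{r_t},\qquad
\E_Q[g_tU]=\pi^0\pi^1r_t,\qquad
\E_Q[g_tR^z_t]=\pi^zr_1\frac{y^z_t}{r_t},
\]
with products taken entry by entry. Summing over the factors $R$ gives the integrands of \eqref{eq:theta1} and \eqref{eq:theta2}, multiplied by $\chi^z$ and $\chi^{zz'}$. Including triples with a repeated index adds $O(N)$.

\smallskip
\noindent\emph{Step 5: conclusion.} By Steps 2--4 and Minkowski's inequality, the absolute difference between the drift and this deterministic expression has integral $\preceq N^{3/2}$ over $[0,2]$. By Lemma~\ref{lem:entropy}(b), the integral is $O_p(N^{3/2})$ under $P$. The deterministic expression is $O(N^2)$, so integrating it up to $1$ instead of $T$ costs $O_p(N^{3/2})$ by Lemma~\ref{lem:clock}.
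\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}
\label{app:moments}

We hold $\epsilon$ and $\varrho$ fixed as $N\to\infty$. We write $O^*_p$ for a bound in probability whose constants do not depend on $\epsilon$ or $\varrho$.

\smallskip
\noindent\emph{Step 1: the groups.} Define
\[
\bar M(a,b)=\int h(a,c)'h(b,c)\,\nu(dc),\qquad d(a,b)=\|\bar M(a,\cdot)-\bar M(b,\cdot)\|_{L^2(\nu)}.
\]
Then $d(a,b)\le C|a-b|$. By Assumption~\ref{ass:prim}(a), a function $f$ that is bounded and Lipschitz with constant $C$ satisfies $\sup_\Xi|f|\le C\|f\|_{L^2(\nu)}^{2/(q+2)}$. Also, for $a,b\in\Xi$,
\[
\|h(a,\cdot)-h(b,\cdot)\|^2_{L^2(\nu)}=\bar M(a,a)-2\bar M(a,b)+\bar M(b,b)\le2\sup_\Xi|\bar M(a,\cdot)-\bar M(b,\cdot)|.
\]
With $c_0=2/(q+2)^2$, these facts give
\begin{equation}
\label{eq:holder}
\sup_\Xi|h(a,\cdot)-h(b,\cdot)|\le C\,d(a,b)^{c_0}.
\end{equation}
By Assumption~\ref{ass:types}, $d$ is a metric on $\Xi$. By compactness it induces the usual topology.

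Apply Lemmas~\ref{lem:arrays} and~\ref{lem:entropy}(b) over the possible values of $T$, and use Lemma~\ref{lem:clock}. This shows that $H^{zz'}$ is within $O^*_p(\sqrt N)$ of the kernel matrix of $h^{zz'}$ in operator norm. Hence $M$ is within $O^*_p(\sqrt N)$ of the kernel matrix of $\bar M$ in Frobenius norm.

Call agent $i$ \emph{bad} if row $i$ of the latter difference has norm above $\epsilon\sqrt N/10$, and \emph{good} otherwise. There are $O^*_p(\epsilon^{-2})$ bad agents, so the reference agents are good with probability tending to one. For large $N$ and all good $i,j$,
\begin{equation}
\label{eq:dhat}
|\hat d(i,j)-d(\xi_i,\xi_j)|\le\epsilon/4 .
\end{equation}
Good anchors have types at least $c\epsilon$ apart. Outside an event of arbitrarily small probability, there are thus at most $J=C\epsilon^{-q-2}$ anchors.

Let $i$ be good. By \eqref{eq:dhat}, $\mathcal N_i$ contains every good agent within $d$-distance $\epsilon/2$ of $i$, so $|\mathcal N_i|/N$ is bounded away from zero. Every good member of $\mathcal N_i$ is within $d$-distance $4\epsilon$ of $i$. Let $\mathcal E$ be $|T-1|$ plus the largest error in $\hat h_{ij}$, $\hat\pi^z_{ij}$ and $\hat x^z_{ij}$ over good $i,j$. The operator norm bound for $H^{zz'}$ and \eqref{eq:holder} give
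\begin{equation}
\label{eq:E}
\mathcal E\le C\epsilon^{c_0}+O_p(N^{-1/2}).
\end{equation}
Let $w_n$ be diagonal with entries $\varphi(d(\xi_i,\xi_{i_n})/\varrho)$. These weights are deterministic given the types and reference agents. At good agents they differ from $\hat w_n$ by at most $2\epsilon/\varrho$.

In case (b), take $3\varrho$ below the smallest $d$-distance between distinct types. Then the term $C\epsilon^{c_0}$ is absent from \eqref{eq:E}. Moreover, $w_n$ is the indicator of the type of $i_n$, and $\hat w_n$ agrees with it at good agents.

\smallskip
\noindent\emph{Step 2: uniform bounds.} Consider the list formed by the partition into groups, the set of good agents, the arrays $\hat h$, the weights $\hat w_n$, and $T$. Frequencies and weights are constant on groups, and each takes polynomially many values. For large $N$, the list therefore takes at most $e^{NL}$ values, where $L=1+\log(2J)$.

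Treat one value of the list as fixed. Each residual matrix $A\in\{\hat U,\hat R^z\}$ is then an array, and
\[
A=\bar A-D+\tilde A .
\]
Here $\bar A$ has entries $\pi^1-\hat\pi^1$ or $\pi^z(x^z_T-\hat x^z)$, the matrix $D$ is its diagonal part, and $\tilde A$ is a centered array. Explicitly, $\tilde U=U$ and, off the diagonal,
\begin{equation}
\label{eq:tildeR}
\tilde R^z-R^z_T=(r_T/r_1-1)R^z_T+(\one\{G^0=z\}-\pi^z)(x^z_T-\hat x^z).
\end{equation}
This difference is a centered array whose entries at good pairs are at most $C\mathcal E$.

Let $A_1,A_2,A_3$ be centered arrays specified by the list, with entries bounded by numbers $a_1,a_2,a_3$ that are also specified by it. Lemmas~\ref{lem:arrays} and~\ref{lem:entropy}(b) apply to all values of the list at once, and hence to the realized value. They give
\begin{equation}
\label{eq:uniform}
\|A_n\|=a_n\,O^*_p(\sqrt{NL}),\qquad |\diag(A_1A_2A_3)|=a_1a_2a_3\,O^*_p(LN^{3/2}).
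\end{equation}

\smallskip
\noindent\emph{Step 3: truncation.} Put $A^\circ=\tilde A-D$. With probability tending to one, $\|A^\circ\|\le\ell/2$. Let $\mathsf s_1\ge\mathsf s_2\ge\cdots$ be the singular values of $\bar A$, and let $n_0$ of them exceed $\ell/2$. By Weyl's inequality, $A-[A]$ has rank at most $n_0$.

Now $[A]-A^\circ=\bar A-(A-[A])$. Subtracting the part of $\bar A$ with singular values at most $\ell/2$ leaves a matrix of rank at most $2n_0$ and norm at most $2\ell$. Hence
\[
\|[A]-A^\circ\|_*\le8\sum_j\min\{\mathsf s_j,\ell/2\}.
\]
To bound the singular values, divide $[0,1]^q$ into $n$ equal cubes. Within each cube and group, replace the dependence of $\bar A_{ij}$ on $\xi_j$ by a Taylor polynomial of degree $\sigma-1$. This gives a matrix of rank at most $CJn$ with entrywise error at most $Cn^{-\sigma/q}$. By the Eckart--Young theorem, $\mathsf s_j\le C_JNj^{-1/2-\sigma/q}$.

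The exponent exceeds one, so $\|[A]-A^\circ\|_*=O(N^{1-c})$ for some $c>0$. Replacing each $[A]$ by $A^\circ$ therefore changes the traces in Section~\ref{sec:alg} by $O(\ell^2N^{1-c})=o(N^2)$.

In case (b), $\bar A$ has rank at most $J|\Xi|$ and Frobenius norm $O_p(\sqrt N)$. With probability tending to one, no eigenvalue is truncated. The matrices $A$ and $A^\circ$ have operator norm $O_p(\sqrt N)$, and $\|\bar A\|_*=O_p(\sqrt N)$. The replacement then costs $O_p(N^{3/2})$.

In both cases, replacing each $A^\circ$ by $\tilde A$ costs at most $CN$ times the sum of the absolute diagonal entries removed. This is at most $C\mathcal EN^2+O_p(N)$.

\smallskip
\noindent\emph{Step 4: conclusion.} For diagonal $u$, we have $|\tr(uA_1A_2A_3)|\le\|u\|_F\,|\diag(A_1A_2A_3)|$. We use this and \eqref{eq:uniform} to make three changes, one factor at a time.
\begin{enumerate}
\item Setting the weights of bad agents to zero costs $O_p(N^{3/2})$.
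\item Replacing $\tilde R^z$ by $R^z_T$ then costs $\mathcal E\,O^*_p(LN^2)$, by \eqref{eq:tildeR}.
\item Replacing the weights by $w_n$ costs $O^*_p(L\epsilon N^2/\varrho)+O_p(N^{3/2})$. The first term is absent in case (b).
\end{enumerate}
The resulting traces are those of Lemma~\ref{lem:triangle}. Each $\tr w_n/N$ is bounded below by a positive constant depending only on $\varrho$. It differs from $\tr\hat w_n/N$ by at most $2\epsilon/\varrho+O_p(1/N)$, and by $O_p(1/N)$ in case (b).

Let $N\to\infty$ and then $\epsilon\to0$, noting that $L\epsilon^{c_0}\to0$. The product $\hat\chi\hat\theta$ approaches a weighted average of $\chi\theta$ over types within $d$-distance $2\varrho$ of the reference types. The function $\chi\theta$ is uniformly continuous and $\chi$ is bounded away from zero. Letting $\varrho\to0$ and using \eqref{eq:E} proves (a). In case (b), the average equals the value at the reference types and all errors are $O_p(N^{-1/2})$.

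Finally, in case (b), draw $\lceil\log N\rceil$ reference agents. With probability tending to one they are all good and include every type. Two of them then share a type exactly when their distance $\hat d$ is at most $\varrho$. The corresponding values of $\tr\hat w/N$ estimate the shares with error $O_p(N^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:closed}}
\label{app:closed}

Here $\dot x^z=m(p-x^z)$ and $\dot r=-mr$. Solving these equations gives $r_1=\exp(-\int_0^1m_t\,dt)$ and $x^0_1=\int_0^1p_tm_t(r_1/r_t)\,dt$. Together with \eqref{eq:norm}, this proves the formulas in (a).

For (b), all integrals are over $t\in[0,1]$. We have
\[
\kappa^z=\gamma\dot x^z+m\,\partial_sp,\qquad \kappa^0-\kappa^1=\gamma mr,\qquad y^0-y^1=r(2x^0+r-1).
\]
At $(a,a,a)$, the three sides of a triangle have the same persistence, so $\theta^z=\int\kappa^zr$. Therefore
\[
\theta^0-\theta^1=\gamma\int mr^2=\frac\gamma2(1-r_1^2),
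\]
which is \eqref{eq:gamma}. Let $I=\int x^0mr$, a quantity that depends on the unobserved path. Integration by parts gives
\[
\theta^0=\gamma\int r\dot x^0+\int mr\,\partial_sp=\gamma r_1x^0_1+\gamma I+(1-r_1)\,\mathrm{AME}.
\]
By \eqref{eq:theta2},
\[
\theta^*=2\int\frac{(\kappa^0-\kappa^1)(y^0-y^1)}{r}=2\gamma\int mr(2x^0+r-1)=4\gamma I-\gamma(1-r_1)^2 .
\]
Eliminating $\gamma I$ gives \eqref{eq:ame}. Since $h$ determines $x^0_1$ and $r_1$, identification follows from Theorem~\ref{thm:moments}. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}
\label{app:generic}

We first recover the parameters from the hazards and their slopes at one date.

\begin{lemma}
\label{lem:hazards}
In model \eqref{eq:logit}, fix a function $s(a,b)$. Suppose that $\lambda^z$ and $\partial_s\lambda^z$ are known at $(a,b,s(a,b))$ for all $z,a,b$, and let $o=\log(\lambda^0/\lambda^1)$. These values determine $(\alpha,\beta,\mu,\gamma,\delta)$, through locally smooth operations, in each of the following cases: (i) $\delta=0$ is imposed; (ii) $\gamma=0$ is imposed and $\beta\ne0$; (iii) $\beta\ne0$ and $o$ takes at least three values.
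\end{lemma}
\begin{proof}
We have
\[
o=\alpha+\beta s-\delta,\qquad \partial_so=\beta,\qquad \partial_s\log\lambda^1=\gamma-\beta F(o+\delta).
\]
The second equation gives $\beta$. Once $\delta$ is known, the others give $\alpha$ and $\gamma$, and then $\lambda^0$ gives $\mu$. In case (ii), the third equation gives $\delta$. In case (iii), take distinct values $o_1,o_2,o_3$. The third equation determines
\[
\frac{F(o_2+\delta)-F(o_1+\delta)}{F(o_3+\delta)-F(o_1+\delta)}
=\frac{e^{o_2}-e^{o_1}}{e^{o_3}-e^{o_1}}\cdot\frac{1+e^{o_3+\delta}}{1+e^{o_2+\delta}},
\]
whose derivative in $\delta$ never vanishes.
\end{proof}

Label the types $1,\dots,K$ and let $n=\dim\Theta$. In a submodel, $\Theta$ denotes the restricted parameter space. The map $\Psi$ is real analytic on the connected open set $\Theta$.

\smallskip
\noindent\emph{Step 1: relations satisfied by the passage of time.} Let $\Psi_t$ be defined like $\Psi$, with terminal time $t$ in place of $1$. Let $\mathbf e$ be the direction in $\Theta$ that adds one to every entry of $\mu$. Then $\Psi(\vartheta+\mathbf e\log t)=\Psi_t(\vartheta)$.

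For an index $j=(\{a,b\},z)$, write $\phi_j=\theta^z(a,b,1)$. Given $(a,b,c,z,z')$, let $j=(\{a,b\},z)$ and $k=(\{b,c\},z')$. For the rest of this proof, a dot denotes a directional derivative in $\Theta$. By \eqref{eq:theta1} and \eqref{eq:theta2}, the derivative of $\Psi$ in the direction $\mathbf e$ satisfies
\begin{equation}
\label{eq:relations}
\dot W_0=0,\qquad
\dot\theta^{zz'}(a,b,c)=r_{ca}\left[\frac{y^{z'}_{bc}}{r_{bc}}\,\frac{\dot\phi_j}{r_{a1}r_{b1}}+\frac{y^z_{ab}}{r_{ab}}\,\frac{\dot\phi_k}{r_{b1}r_{c1}}\right]
\end{equation}
for all $(a,b,c,z,z')$. Here $r_{ab}$ and $y^z_{ab}$ are the values at the terminal time for types $a,b$. The coefficients of this linear system depend on $\vartheta$ only through $\Psi(\vartheta)$.

Call $\vartheta$ \emph{regular} if the multiples of $\mathbf e$ are the only directions that satisfy \eqref{eq:relations}. At a regular point the derivative $D\Psi$ is injective. Indeed, its kernel satisfies \eqref{eq:relations}, and $D\Psi\,\mathbf e\ne0$ because $r_t$ has a negative time derivative.

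\smallskip
\noindent\emph{Step 2: almost every point is regular.} Regularity says that an analytic matrix, whose rank is always at most $n-1$, has rank $n-1$. It suffices to find one regular point.

Take $\beta=1$, $\gamma=\delta=0$, and any $\mu$ and $W_0$. Choose $\alpha$ so that the acceptance probabilities $p_{ab}$ at time zero, for $a\le b$, are distinct and below $1/2$. This point $\vartheta$ belongs to every submodel. We show that $\vartheta+\mathbf e\log t$ is regular for small $t>0$.

Let $\lambda_j$ and $\kappa_j$ be the values of $\lambda^z$ and $\kappa^z$ at time zero, so that $\kappa_j=(1-2z)\partial_s\lambda^z$. As $t\to0$, the entries of $\Psi_t$ satisfy
\[
r\to1,\qquad \frac{y^z_{ab}}t\to\lambda_j,\qquad \frac{\phi_j}t\to\kappa_j,\qquad
\frac{\theta^{zz'}(a,b,c)}{t^2}\to\frac{\kappa_j\lambda_k+\kappa_k\lambda_j}2 .
\]
By analyticity, their derivatives in $\vartheta$ converge too. After dividing its second part by $t^2$, the system \eqref{eq:relations} at $\vartheta+\mathbf e\log t$ converges to a system equivalent to
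\begin{equation}
\label{eq:limit}
\dot W_0=0,\qquad \kappa_j\dot\lambda_k+\kappa_k\dot\lambda_j=\lambda_k\dot\kappa_j+\lambda_j\dot\kappa_k ,
\end{equation}
for all $j,k$ whose pairs share a type.

Taking $j=k$ gives $\dot\lambda_j/\lambda_j=\dot\kappa_j/\kappa_j$. Call this number $u_j$. Then \eqref{eq:limit} becomes
\[
(u_k-u_j)(\kappa_j\lambda_k-\kappa_k\lambda_j)=0 .
\]
The ratio $\kappa_j/\lambda_j$ equals $1-p_{ab}>1/2$ when $z=0$, and $p_{ab}<1/2$ when $z=1$. Hence $u_{(\{a,b\},0)}=u_{(\{b,c\},1)}$ for all $a,b,c$, which forces all the $u_j$ to be equal.

After subtracting a multiple of $\mathbf e$, the direction leaves $W_0$, $s_0$, and every $\lambda_j$ and $\kappa_j$ unchanged to first order. Since $K\ge2$, there are at least three pairs of types, and Lemma~\ref{lem:hazards} shows that the direction is zero. Thus \eqref{eq:limit} has rank $n-1$, and so does \eqref{eq:relations} for small $t$.

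\smallskip
\noindent\emph{Step 3: equivalent parameters share a tangent space.} Let $\Theta_0$ be the set of regular points at which $\beta\ne0$ and the numbers $\alpha(a,b)+\beta s_1(a,b)$, $a\le b$, are distinct. The added conditions fail only on zero sets of nonzero analytic functions. Hence $\Theta_0$ is open and has full measure. Since $\Psi$ is locally Lipschitz, $\Psi(\Theta\setminus\Theta_0)$ is null for the $n$-dimensional Hausdorff measure $\mathcal H^n$.

Cover $\Theta_0$ by countably many balls on each of which $\Psi$ is a bi-Lipschitz embedding. Their images are $n$-dimensional submanifolds. Suppose that two of them have different tangent spaces at a common point. Near that point, some smooth function vanishes on the first and has nonzero differential along the second. Their intersection then lies locally in a manifold of dimension $n-1$. The set of all such points is therefore $\mathcal H^n$-null.

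Let $\mathcal Z$ be the union of this set and $\Psi(\Theta\setminus\Theta_0)$. By the bi-Lipschitz property, $\Theta_0\cap\Psi^{-1}(\mathcal Z)$ is Lebesgue-null. Fix $\vartheta\in\Theta_0$ outside it, and let $\vartheta'\in\Theta$ satisfy $\Psi(\vartheta')=\Psi(\vartheta)$. Then $\vartheta'\in\Theta_0$, and $D\Psi(\vartheta')$ and $D\Psi(\vartheta)$ have the same range.

\smallskip
\noindent\emph{Step 4: proof of identification.} The vector $D\Psi(\vartheta')\mathbf e$ lies in this common range and satisfies \eqref{eq:relations}. By regularity,
\[
D\Psi(\vartheta')\mathbf e=u\,D\Psi(\vartheta)\mathbf e
\]
for some $u$, and $u>0$ because persistence falls under both parameters.

The coordinates $\dot x^z_1$ and $\dot\phi_j$ of these vectors give $\Gamma$ and $\partial_s\Gamma$ at $(x^z_1,s_1)$. The points $x^0_1\ne x^1_1$ and $s_1$ are functions of $\Psi$, and $\Gamma$ is affine in $x$. Hence $\lambda^z$ and $\partial_s\lambda^z$ at $s_1$ are $u$ times as large under $\vartheta'$ as under $\vartheta$. By Lemma~\ref{lem:hazards}, $\vartheta'=\vartheta+\mathbf e\log u$. Equality of the moments now gives $r_u=r_1$ along the path of $\vartheta$. Thus $u=1$ and $\vartheta'=\vartheta$.

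Theorem~\ref{thm:moments}(b) identifies $K$, the shares and $\Psi(\vartheta)$ up to relabeling, which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:steady}}
\label{app:steady}

Define
\[
\mathcal F_t=\iint\Big[(\alpha-\delta)W_t+\frac\beta3s_tW_t-W_t\log W_t-(1-W_t)\log(1-W_t)\Big]d\nu\,d\nu .
\]
Then
\[
\frac{d\mathcal F_t}{dt}=\iint\log\frac{(1-W_t)\lambda^0_t}{W_t\lambda^1_t}\;\frac{dW_t}{dt}\,d\nu\,d\nu,\qquad \frac{dW_t}{dt}=(1-W_t)\lambda^0_t-W_t\lambda^1_t .
\]
The integrand is positive unless $dW_t/dt=0$. By continuity, every parameter value with $W_1=W_0$ on $\Xi^2$ has a constant path $W_t$ there.

The hazards are then constant over time, with $\lambda^0=-W_0\log r_1$ and $\lambda^1=-(1-W_0)\log r_1$. In particular, $r_t$ and $x^z_t$ are identified for all $t$. Since $\kappa^z_t=\partial_s\lambda^0-x^z_t\,\partial_s(\lambda^0+\lambda^1)$,
\[
(\theta^0-\theta^1)(a,b,c)=\partial_s(\lambda^0+\lambda^1)(a,b)\int_0^1r_t(b,c)r_t(c,a)\,dt .
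\]
This identifies $\partial_s(\lambda^0+\lambda^1)$, and $\theta^0$ then identifies $\partial_s\lambda^0$. Finally, $s_0$ is identified and $o=F^{-1}(W_0)$, so Lemma~\ref{lem:hazards} applies. \qed

\subsection{Proof of Proposition~\ref{prop:rates}}
\label{app:rates}

(a) The formulas of Theorem~\ref{thm:closed} are smooth functions of quantities estimated with error $O_p(N^{-1/2})$. For the second claim, uniqueness and injectivity of the derivative give $|\Psi(\vartheta')-\Psi(\vartheta)|\ge c|\vartheta'-\vartheta|$ on the compact box. The map $\Psi$ is Lipschitz in the parameters and the shares. By Theorem~\ref{thm:moments}(b), the objective is $O_p(N^{-1/2})$ at the grid point nearest to $\vartheta$, and hence at the minimizer. The claim follows.

(b) In any round, the perturbation adds $u_2\Delta^S_{ij}$ to the log meeting weights and $u_1\Delta^S_{ij}$ to the log odds of acceptance. These shifts are bounded, and meeting probabilities are at most $C/N^2$. The relative entropy of one round is therefore at most $C|u|^2\|\Delta^S\|_F^2/N^2$.

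On Poisson clocks, meetings arrive at a total rate between $cN^2$ and $CN^2$. For a large constant $t_0$ we thus have $\mathbb P(T>t_0)\le e^{-cN^2}$. By the chain rule, the total relative entropy is at most
\[
C|u|^2\Big(\int_0^{t_0}\E\|\Delta^S_t\|_F^2\,dt+N^2e^{-cN^2}\Big)\le CN|u|^2 .
\]
The last step uses \eqref{eq:deltaF} and the first claim of Lemma~\ref{lem:entropy}, averaged over types. By Pinsker's inequality, the two laws are within total variation distance $1/2$ when $|u|=c/\sqrt N$ and $c$ is small. Taking $u$ along either axis gives the conclusion. \qed

\subsection{Stationary baselines}
\label{app:stationary}

In model \eqref{eq:logit}, the process on Poisson clocks is reversible with respect to
\[
P^*(g)\propto\exp\Big(\sum_{i<j}(\alpha(\xi_i,\xi_j)-\delta)g_{ij}+\frac\beta N\sum_{i<j<k}g_{ij}g_{jk}g_{ki}\Big).
\]
The stationary law of the game is proportional to $P^*(g)$ times the total meeting rate at $g$. Its density with respect to $P^*$ lies between two positive constants. This proves Remark~\ref{rmk:one}. It also shows that Assumption~\ref{ass:base} need only be checked for $P^*$, because the positive part of a log likelihood ratio has mean at most the relative entropy plus one.

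Let $|\beta|<2$. The map $W\mapsto F(\alpha-\delta+\beta s)$, with $s$ computed from $W$, is a contraction in the supremum norm. Let $W_0$ be its fixed point. The implicit function theorem, applied to the equation for the row $W_0(a,\cdot)$, shows that this row is $C^\sigma$ in $a$. Hence $s_0$ and $W_0$ are $C^\sigma$.

Given all other links, the log odds of link $ij$ under $P^*$ differ from those of $W_0$ by $\beta\Delta^S_{ij}$. Tensorization of entropy for product measures gives
\[
\mathcal D_0\le\frac{\beta^2}8\sum_{i<j}\E_{P^*}(\Delta^S_{ij})^2=\frac{\beta^2}{16}\E_{P^*}\|\Delta^S\|_F^2 .
\]
With $\bar g=\E_Qg$, the identity $g^2-\bar g^2=\eta g+\bar g\eta$ gives $\|\Delta^S\|_F\le2\|\eta\|+C(1+\zeta)\sqrt N$.

For a unit vector $u$, Hoeffding's inequality gives $Q(|u'\eta u|>x)\le2e^{-x^2}$. A sufficiently fine net then shows that $\E_Q\exp(b\|\eta\|^2)\le e^{C_bN}$ for each $b\in(0,1)$. Thus $\E_{P^*}\|\eta\|^2\le(\mathcal D_0+C_bN)/b$. Since $\beta^2/4<1$, taking $b$ close to one yields $\mathcal D_0\le CN(1+\zeta^2)$. Assumption~\ref{ass:base} follows on averaging over types. \qed

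\end{document}
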